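# Direction-Sensitive Anomaly Detection and the Effective Separation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anomaly detection from normal examples only, under the asymmetric risk of Kontorovich, Hendler and Menahem: false alarms have unit cost, and any missed anomaly triggers a single catastrophic cost. Their analysis surrounds each anomaly by a ball free of normal points, and they ask for a direction-sensitive extension. We replace the ball by an ellipsoid in $\mathbb R^D$ with semi-axes $\gamma_1\le\dots\le\gamma_D$, whose orientation is unknown and may vary between anomalies.

We show that the minimax risk is governed by one number, $\gamma_*=\gamma_1^{1/2}\gamma_2^{1/4}\gamma_3^{1/8}\cdots$, where semi-axes are capped at $1$. The sample complexity is $\gamma_*^{-D\pm O(\log^4D)}$. If every anomaly is separated by $\gamma$ in some $k$-dimensional projection, the exponent of $1/\gamma$ is $(1-2^{-k})D+O(k^4)$. The upper bound rests on a new incidence theorem for points and flats of arbitrary codimension.

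## 1 Introduction

A one-class learner is trained on normal examples and must later reject anomalies that it has never seen. Kontorovich, Hendler and Menahem [9] proposed a cost model for settings in which even one miss is a disaster. They assume that anomalies lie at distance more than $\gamma$ from the normal set. A proximity rule then misses nothing, and its false alarm rate is controlled by the doubling dimension. In their closing section they single out isotropy as an unrealistic feature of this analysis.

As an example, consider a plant monitored by many sensors. A leak disturbs the balance between an inflow and an outflow, so it stands out along one linear combination of the readings. Another fault stands out along another combination. The learner sees no faults and does not know which combinations matter. How much does it gain from knowing that they exist?

Suppose that the data lie in the unit ball of $\mathbb R^D$, and that each anomaly is the center of an ellipsoid with semi-axes $\gamma_1\le\dots\le\gamma_D\le1$ containing no normal point. If the ellipsoids share a known orientation, about $\prod_j\gamma_j^{-1}$ examples suffice. If the orientations are unknown, the isotropic theory applies only to the inscribed ball and asks for about $\gamma_1^{-D}$ examples. We prove that the true requirement is $\gamma_*^{-D\pm O(\log^4D)}$, where

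$$\gamma_*=\prod_{j=1}^D\min\{\gamma_j,1\}^{2^{-j}}\tag{1}$$

is the *effective separation distance*. Thus the most sensitive direction accounts for half of the exponent, the next for a quarter, and so on. The precise statement is Theorem 5.

**Related work** The false alarm rate of the isotropic rule is a metric missing mass, studied in [2, 11]. Detectors that examine low-dimensional projections are common [1, 12], and Diop [5] also assigns a witness direction to each anomaly. We know of no earlier minimax analysis of such methods under a catastrophic cost.

The closest mathematical work concerns the *minimal distance problem*: how many points can each carry a flat that stays $\gamma$-far from all the other points? For lines in the plane the answer is $\gamma^{-3/2+o(1)}$. The upper bound is due to Cohen, Pohoata and Zakharov [4] and the lower bound to Pohoata [13]. Maldague, Wang and Zakharov [10] obtained a power saving for lines in $\mathbb R^3$, and [8] gives constructions for lines in higher dimensions. By slicing, these upper bounds save at most $1/2$ from the trivial exponent $D$, in codimensions one and two. Our bound saves $D/2^k-O(k^4)$ in every codimension $k$. For a modular analogue of codimension one, Dvir and Hu [6] proved an upper bound with exponent $D/2+O(1)$.

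From [4] we take the rescaling of cells, regularity with two exponents, and the passage to a heaviest cell. Carrying an incidence estimate across scales by Fourier analysis goes back to Roth [14]; see also [7]. The new ingredient is the proof of Theorem 3, which perturbs the exponents of an extremal counterexample in order to lower the codimension by one.

**Definitions and notation** Throughout, $D\ge2$, $\mathcal X$ is the unit ball of $\mathbb R^D$, and logarithms are to base $2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a^+=\max\{a,0\}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $D$, except that those in $O(k^4)$ and $O(\log^4D)$ are absolute. The measures $\mu$ below are finitely supported, with total mass $|\mu|$, and $\mu^2=\mu\otimes\mu$.

**Paper outline** Sections 2.1 and 2.2 reduce the risk to an extremal problem. Section 2.3 gives the lower bound, and Sections 2.4–2.6 give the upper bound. Section 3 discusses limitations and open questions.

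## 2 Theoretical results

### 2.1 Preliminaries

Fix semi-axes $0<\gamma_1\le\dots\le\gamma_D\le\infty$ with $\gamma_1<1$. A point $y$ is *separated* from a set $S$ if some orthonormal basis $v_1,\dots,v_D$ satisfies

$$\sum_{j=1}^D\frac{\langle v_j,x-y\rangle^2}{\gamma_j^2}>1\qquad\text{for all }x\in S.\tag{2}$$

An *instance* consists of a normal set $\mathcal X_+\subset\mathcal X$, a distribution $P$ on it, and a set $\mathcal X_-\subset\mathcal X$ of anomalies, each separated from $\mathcal X_+$. The learner knows the semi-axes, sees $n\ge1$ iid draws from $P$, and outputs a possibly randomized classifier $f$. Its false alarm rate $\mathrm{FA}(f)$ is the $P$-mass that it rejects. For a catastrophic cost $C>0$, put

$$\mathrm{Risk}(f)=\mathbf E[\mathrm{FA}(f)]+C\cdot\Pr[f\text{ accepts some point of }\mathcal X_-].$$

Let $\mathcal R_n$ be the minimax risk over all instances.

Call a set *isolated* if each of its points is separated from the others. Let $M$ be the largest size of an isolated subset of $\mathcal X$.

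### 2.2 Classification rule

The *directional proximity classifier* rejects a point exactly when it is separated from the sample.

**Theorem 1.** *The directional proximity classifier misses no anomaly and has risk at most $M/(n+1)$. Moreover,*

$$\frac13\min\Big\{1,C,\frac{M-2}{n+1}\Big\}\le\mathcal R_n\le\min\Big\{1,C,\frac M{n+1}\Big\}.$$

*Proof.* Every anomaly is separated from the sample. Among $n+1$ iid points, those separated from the other $n$ form an isolated set. By exchangeability, the last point is among them with probability at most $M/(n+1)$. The two constant classifiers have risks at most $1$ and $C$.

For the lower bound, let $x_0,\dots,x_{M-1}$ be isolated, with $M\ge3$. Choose the sole anomaly uniformly from $x_1,\dots,x_{M-1}$. Give each of the other $M-2$ of these points mass $p=1/\max\{n+1,M-2\}$, and give the remaining mass to $x_0$.

Given the sample, the anomaly is uniform among the $q$ unseen points of $x_1,\dots,x_{M-1}$. Accepting a fraction $a$ of them has conditional risk at least

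$$aC+(1-a)(q-1)p\ge\min\{C,(q-1)p\}.$$

Put $m=(M-2)p$. Then $(q-1)p\le m$ and $\mathbf E[(q-1)p]=m(1-p)^n\ge m/3$. Hence the expected risk is at least $\min\{C,m\}/3$. □

The lower bound uses one anomaly, so it holds even when all anomalies share the same unknown orientation.

### 2.3 Large isolated sets

**Theorem 2.** *If $\gamma_k\le1$, then $M\gtrsim\prod_{j\le k}\gamma_j^{-(D-k)2^{-j}}$.*

*Proof.* We construct a set of this size that satisfies (2) using only its first $k$ terms. Induct on $k$ with $D-k$ fixed, starting from one point at $k=0$. If $\gamma_k>1/4$, the set for $k-1$ in $\mathbb R^{D-1}$ suffices.

Otherwise let $r=\sqrt{\gamma_k}$, and choose $\gtrsim r^{-(D-1)}$ unit vectors at mutual distances at least $8r$. For each chosen vector $v$, take the disc of radius $r$ centered at $v/2$ and orthogonal to $v$. If $y$ and $x$ lie in the discs of $v$ and $v'\ne v$, then

$$\langle v,y-x\rangle\ge\tfrac14|v-v'|^2-r|v-v'|\ge8\gamma_k.$$

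So the choice $v_k=v$ separates $y$ from all other discs. In each disc place a copy, scaled by $r$, of the set for $\gamma_1/r,\dots,\gamma_{k-1}/r$. The number of points is

$$\gtrsim r^{-(D-k)}\prod_{j<k}(r/\gamma_j)^{(D-k)2^{-j}}=\prod_{j\le k}\gamma_j^{-(D-k)2^{-j}}.\qquad\square$$

### 2.4 Cells and incidences

A *triple of rank $k$* is $\omega=(x,z,\Theta)\in\mathbb R^D\times\mathbb R^k\times\mathbb R^{k\times D}$, where $k\le D$. It represents the point $(x,z)$ together with the flat of slope $\Theta$ through it. The displacement of the point of $\omega$ from the flat of $\omega'$ is

$$\Phi(\omega,\omega')=z-z'-\Theta'(x-x').$$

Direct expansion gives

$$\Phi(\omega_3,\omega_2)=\Phi(\omega_3,\omega_1)+\Phi(\omega_1,\omega_2)+(\Theta_1-\Theta_2)(x_3-x_1).\tag{3}$$

A *shape* is a pair $(t,V)$, where $t\ge0$ and $V$ is a $k\times k$ matrix with $|Vv|\ge|v|$ for all $v$. Write $u=\log|\det V|$, and call $\operatorname{lev}=t+u$ the *level*. For a unit vector $e$, let $V_{e,r}$ multiply $e$ by $2^r$ and fix $e^\perp$.

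A *cell* is a nonempty finite set of triples, together with a shape, such that all its ordered pairs satisfy

$$2^t|x-x'|\le1,\qquad\|V(\Theta-\Theta')\|\le1,\qquad2^t|V\Phi(\omega,\omega')|\le1.$$

A *unit cell* has shape $(0,I)$. A *subcell* is a cell contained in the given one, with shape $(t+t',V'V)$ for some shape $(t',V')$. Two triples are *close* for a shape if the three bounds hold with $O(1)$ in place of $1$. By (3), closeness is symmetric and transitive up to constants.

To *rescale* a set of pairwise close triples, fix a member $\omega_0$ and apply

$$\omega\mapsto\big(2^t(x-x_0),\ 2^tV\Phi(\omega,\omega_0),\ V(\Theta-\Theta_0)\big).$$

This multiplies $\Phi$ by $2^tV$. The image is *bounded*, meaning that all its coordinates are $O(1)$. Cells of shape $(t+t',V'V)$ correspond to cells of shape $(t',V')$ in the image.

**Lemma 1.** *Let $E$ be a bounded finite set of triples, and let $r\ge0$.*

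1. *$E$ is a union of $O(1)$ unit cells. Hence, by rescaling, triples that are pairwise close for a shape form $O(1)$ cells of that shape.*
2. *If $x$ varies by $O(2^{-r})$ on $E$, then $E$ is a union of $O(2^{kr})$ cells of shape $(r,I)$.*
3. *If $e^\top\Theta$ varies by $O(2^{-r})$ on $E$, then $E$ is a union of $O(2^r)$ cells of shape $(0,V_{e,r})$.*
4. *If deleting the last $i$ rows of $z$ and $\Theta$ maps $E$ into a cell of shape $(t,V)$, then $E$ is a union of $O(2^{it})$ cells of shape $(t,V\oplus I)$.*

*Proof.* Part 1 holds because $\Phi$ is Lipschitz on bounded sets and vanishes on the diagonal. For part 2, cut the range of $z$ into cubes of side $2^{-r}$. For part 3, cut the range of $e^\top(z-\Theta x)$ into intervals of length $2^{-r}$, and use

$$\Phi(\omega,\omega')=(z-\Theta x)-(z'-\Theta'x')+(\Theta-\Theta')x.$$

For part 4, cut the deleted coordinates of $z$ at scale $2^{-t}$. In each case every piece is pairwise close for the stated shape, so part 1 applies. □

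The next lemma says that, for a well-spread measure, a shortage of incidences at a fine scale propagates to coarse scales. Write $m(t,V)$ for the largest $\mu$-mass of a cell of shape $(t,V)$.

**Lemma 2.** *Let $\mu$ be a measure on a bounded set of triples of rank $k$. Let $T_1\ge\dots\ge T_k\ge R\ge0$, and fix an integer $N>k$. Suppose that*

$$m(r,I)\,m(0,V_{e,r})\le H^22^{-(D+3N+2)r}$$

*whenever $r\ge0$, $|e|=1$ and $2^re\in\Xi:=\prod_j[-2^{T_j},2^{T_j}]$. Then, for each fixed $c$,*

$$\mu^2\{|\Phi|\le c2^{-R}\}\lesssim|\mu|H2^{-NR}+2^{(N-1)T_1}\mu^2\Big\{\sum_j(2^{T_j}\Phi_j)^2\le1\Big\}.$$

*Proof.* Let $\chi(\xi)=\int\exp(i\xi\cdot\Phi)\,d\mu^2$. For $\xi=|\xi|e$ with $|\xi|\ge1$, let $m_1$ and $m_2$ be the largest masses of sets on which $x$ and $\Theta^\top e$, respectively, lie in a ball of radius $1/|\xi|$. The double large sieve [3] gives

$$|\chi(\xi)|^2\lesssim|\mu|^2|\xi|^Dm_1m_2.\tag{4}$$

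We recall the proof. Put $G(\theta)=\int\exp(i\xi\cdot z-i|\xi|\theta\cdot x)\,d\mu$. By Cauchy–Schwarz and the Sobolev inequality on cubes of side $1/|\xi|$,

$$|\chi(\xi)|^2\le|\mu|\int|G(\Theta^\top e)|^2d\mu\lesssim|\mu|\,m_2|\xi|^D\sum_{|a|\le D}\int_{|\theta|\lesssim1}\big||\xi|^{-|a|}\partial^aG\big|^2d\theta.$$

Insert a Gaussian weight and expand the square. Each integral on the right is then $\lesssim\int\exp(-|\xi|^2|x-x'|^2/2)\,d\mu^2\lesssim|\mu|m_1$, which proves (4).

Write $\xi=\rho2^re$, where $\rho\ge1$ is minimal subject to $2^re\in\Xi$. Lemma 1 gives $m_1\lesssim2^{kr}m(r,I)$ and $m_2\lesssim2^rm(0,V_{e,r})$. Therefore

$$|\chi(\xi)|\lesssim|\mu|H\,\rho^{D/2+N+1}(1+|\xi|)^{-N-1}.$$

This also holds for $|\xi|<1$, with $\rho=1$, because the case $r=0$ of the hypothesis gives $|\mu|\lesssim H$.

Fix a smooth probability density on the unit ball of $\mathbb R^k$, and let $\phi$ be its dilate to the ellipsoid with semi-axes $2^{-T_j}$. Put $h(v)=\int\phi(v-\Phi)\,d\mu^2$. Since $\hat\phi(\xi)$ decays faster than any power of $\rho$, Fourier inversion bounds the derivatives of $h$ of order $N-k$ by $O(|\mu|H)$.

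Differentiating under the integral bounds all derivatives of lower order at $0$ by a constant times the second term in the statement. Now apply Taylor's formula and integrate $h$ over the ball of radius $(c+1)2^{-R}$. This integral is at least $\mu^2\{|\Phi|\le c2^{-R}\}$. □

### 2.5 An incidence theorem

A probability measure on a unit cell is *$(\alpha,\beta)$-regular to level $L$, with constant $K$,* if every cell of level at most $L$ has mass at most $K2^{-\alpha t-\beta u}$. Put

$$N_k=400k^4,\qquad\Lambda_k=D+4N_k.$$

Call $(\alpha,\beta)$ *forcing in rank $k$* if, for each $K$ and all sufficiently large $T$, every measure that is $(\alpha,\beta)$-regular to level $2T$ with constant $K$ satisfies

$$\mu^2\{|\Phi|\le2^{-T}\}\ge2^{-(N_k-1/2)T}.\tag{5}$$

We need three operations on shapes. The *excess* of $(t,V)$ over $(t',V')$, denoted $\operatorname{ex}$, is the sum of the positive logarithms of the singular values of $VV'^{-1}$. It is the logarithm of the norm of $VV'^{-1}$ on the exterior algebra, so it satisfies the triangle inequality. The excesses in the two directions differ by $u-u'$.

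Next choose coordinates in which $|Vv|^2=\sum a_j^2v_j^2$ and $|V'v|^2=\sum b_j^2v_j^2$. The *join* $\vee$ has first entry $\max\{t,t'\}$ and weights $\max\{a_j,b_j\}$. The *meet* $\wedge$ has first entry $\min\{t,t'\}$ and weights $2\min\{a_j,b_j\}$. Splitting $v$ according to which weight is smaller shows that the meet is a shape. Also $u_\vee+u_\wedge=u+u'+k$. Applied to cells, these operations refer to their shapes.

**Theorem 3.** *For $1\le k\le D$, every pair with $\alpha+\beta\ge\Lambda_k$ is forcing in rank $k$.*

The proof finds two families of heavy cells in a counterexample, one narrower in $x$ and the other narrower in some row of $\Theta$. Their overlaps produce incidences in that row. The induction hypothesis supplies the other $k-1$ rows.

*Proof.* Induct on $k$, write $N=N_k$, and suppose that the claim fails in rank $k$.

*Step 0: an almost extremal counterexample.* By Lemma 1, a unit cell is covered by $O(2^{(D+k)r})$ cells of shape $(r,I)$, and by $O(2^{(D+1)r})$ cells of shape $(0,V_{e,r})$. Hence a pair with $\alpha>D+k$ or $\beta>D+1$ is vacuously forcing. Put

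$$\delta=\tfrac12(D+1)^{-2},\qquad\tau=\tfrac1{250},\qquad\sigma=\delta\tau^2/5,\qquad\Psi(\alpha,\beta)=\alpha+\beta+\delta\beta^2.$$

Among the non-forcing pairs with nonnegative entries, choose $(\alpha,\beta)$ for which $\Psi$ exceeds its supremum minus $\sigma$. Then $\alpha+\beta\ge\Lambda_k-1$, and so $\alpha,\beta>1$. Set $\lambda=1+2\delta\beta\in[1,2]$ and

$$(\alpha_\pm,\beta_\pm)=(\alpha\pm\tau\lambda-\sigma,\ \beta\mp\tau-\sigma).$$

Passing to either pair increases $\Psi$ by $\delta(\tau\pm\sigma)^2-(1+\lambda)\sigma\ge\sigma$. Both pairs are therefore forcing.

For some $K$ and arbitrarily large $T$, there is a measure $\mu$ that is $(\alpha,\beta)$-regular to level $2T$ with constant $K$ and violates (5). From now on, constants may depend on $\alpha,\beta,K$, and $T$ is sufficiently large. Put $\ell=\sqrt T$. For a cell $Q$ of shape $(t,V)$, define

$$w=\alpha t+\beta u,\qquad y=\lambda t-u,\qquad g=-\log\mu(Q)-w,$$

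$$g_\pm=-\log\mu(Q)-\alpha_\pm t-\beta_\pm u=g\mp\tau y+\sigma\operatorname{lev}.$$

All levels below are $O(\ell)$, so regularity gives $g\ge-O(1)$.

*Step 1: incidences are scarce at every shape.* Let $\mathsf a=(t,V)$ have level at most $3\ell$, let $0\le R\le3\ell$, and let $E\subset\operatorname{supp}\mu$. We claim that

$$\mu^2\{(\omega,\omega')\in E^2\text{ close for }\mathsf a:\ 2^t|V\Phi|\lesssim2^{-R}\}\lesssim\mu(E)2^{-w(\mathsf a)-NR}+2^{-T/2}.\tag{6}$$

Choose a maximal set of centers in $E$, no two of which form a cell of shape $\mathsf a$. Let $E_i$ consist of the triples of $E$ that are close to the $i$th center, with a large enough constant. Every pair in (6) lies in some $E_i^2$. By Lemma 1, each triple lies in $O(1)$ of the sets $E_i$.

Rescale $E_i$ and apply Lemma 2 with all $T_j=T$ and $H=K2^{-w(\mathsf a)}$. Sum over $i$. Since $2^t|V\Phi|\ge|\Phi|$ and (5) fails, the second terms total $O(2^{-T/2})$. This proves (6).

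*Step 2: heavy cells can be refined.* Let $Q$ be a cell with $\mu(Q)\ge2^{-O(\ell)}$, and let $\operatorname{lev}Q\le L\le3\ell$. For either sign, there is a subcell $Q'$ with

$$g_\pm(Q')\le g_\pm(Q),\qquad L-4g(Q')-O(1)\le\operatorname{lev}Q'\le L.\tag{7}$$

Indeed, let $Q'$ minimize $g_\pm$ among subcells of level at most $L$; a minimizer exists by compactness. After rescaling and normalizing, $\mu|_{Q'}$ is $(\alpha_\pm,\beta_\pm)$-regular with constant $1$ to level $2R:=L-\operatorname{lev}Q'$. Unless $R=O(1)$, the forcing property and (6) give

$$\mu(Q')^22^{-(N-1/2)R}\lesssim\mu(Q')2^{-w(Q')-NR}+2^{-T/2}.$$

The left side is at least $2^{-O(\ell)}$, so the last term is negligible. Thus $R/2\le g(Q')+O(1)$, which gives (7).

*Step 3: two families of cells.* Apply (7) with $L=\ell$ repeatedly to the uncovered part of the support, as long as that part has mass at least $1/4$. The minus sign gives a family of disjoint cells $A$ with $g_-(A)\le2$. Starting afresh, the plus sign gives a family of disjoint cells $B$ with $g_+(B)\le2$. Each family covers mass at least $3/4$.

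By (7), all these cells have $g+\sigma\operatorname{lev}\ge\sigma\ell-O(1)$. Hence $-\tau y(A)$ and $\tau y(B)$ are at least $\sigma\ell/2$. With $Y=y(B)-y(A)$, it follows that $g(A),g(B)\le\tau Y-\sigma\ell/4$. Both levels therefore lie in $[\ell-4\tau Y,\ell]$. Since

$$Y=\lambda(\operatorname{lev}B-\operatorname{lev}A)+(1+\lambda)(u_A-u_B),$$

we obtain $\ell\ge\operatorname{ex}(A,B)\ge u_A-u_B\ge Y/4\ge\sigma\ell$.

The triples covered by both families have mass at least $1/2$. So there are an integer $s\in[\sigma\ell,\ell+1]$ and a set $E_0$ of mass $\gtrsim1/\ell$ on which $s-1<\operatorname{ex}(A,B)\le s$. Whenever $A\cap B\cap E_0\ne\emptyset$, we have

$$g(A),g(B)\le4\tau s,\qquad-4s\le y(A)\le0\le y(B)\le4s,\qquad\operatorname{ex}(B,A)\le s,$$

and both levels lie in $[\ell-16\tau s,\ell]$.

*Step 4: advancing the second family.* For each $B$, apply (7) with the plus sign and $L=\ell+s/2$ to the uncovered part of $B\cap E_0$. Repeat while that part has mass at least $\mu(B)\mu(E_0)/2$. This yields disjoint cells $B'$ that cover a set $E_1\subset E_0$ of mass $\gtrsim1/\ell$ and satisfy $g_+(B')\le O(\log\ell)$.

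It follows that $g(B')\le\tau y(B')-\sigma\ell/4$, and in particular $y(B')\ge0$. The level has risen by at most $0.6s$, so $y(B')\le6s$. Hence $g(B')\le6\tau s$, and (7) gives $\operatorname{lev}B'\ge\ell+0.4s$.

Now use $t=(\operatorname{lev}+y)/(1+\lambda)$ and the triangle inequality for the excess. Whenever $A$ meets $B'$,

$$s/8\le t_{B'}-t_A\le6s,\qquad s/3\le\operatorname{ex}(A,B')\le s,\qquad\operatorname{ex}(B',A)\le2s.\tag{8}$$

*Step 5: using the induction hypothesis.* Put $R=s/(16k)$. By (8), for each intersecting pair $A,B'$ there is a vector $v$ with $|V_Av|=1$ and $|V_{B'}v|\le2^{-2R}$. For each $A$, take a $2^{-2R}$-net of the sphere $|V_Av|=1$ in this norm. It has $O(2^{s/8})$ points. Split $A\cap E_1$ into classes according to the net point $v_0$ nearest to $v$.

While the uncovered part of a class has mass at least $2^{-s/4}\mu(A)$, extract from it a subcell $A'$ minimizing $g+6k\operatorname{lev}$ among its subcells of level at most $3\ell$. The cells $A'$ are disjoint and cover all but $O(2^{-s/8})$ of the mass of $E_1$. They satisfy

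$$g(A')+6k(\operatorname{lev}A'-\operatorname{lev}A)\le g(A)+s/4\le s/3.$$

Thus $g(A')\le s/3$ and $\operatorname{lev}A'-\operatorname{lev}A\le R$.

After rescaling and normalizing, $\mu|_{A'}$ is $(\alpha-6k,\beta-6k)$-regular to level $2R$ with constant $1$. Project $\mathbb R^k$ orthogonally along $V_{A'}v_0$. By part 4 of Lemma 1, the image measure is $(\alpha-6k-1,\beta-6k)$-regular with constant $O(1)$. These exponents sum to at least $\Lambda_{k-1}$.

Call $\omega_1\in A'$ a *partner* of $\omega_2\in A'$ if $2^{t_{A'}}V_{A'}\Phi(\omega_1,\omega_2)$ lies within $2^{-R}$ of the line $\mathbb RV_{A'}v_0$. The induction hypothesis gives

$$\mu^2\{\text{partner pairs in }A'\}\ge2^{-N_{k-1}R}\mu(A')^2.\tag{9}$$

For $k=1$ all pairs are partners and $N_0=0$, so (9) needs no hypothesis.

*Step 6: too many incidences.* Call $(\omega_3,\omega_2)\in B'\times A'$ *related* if $B'$ contains a partner $\omega_1$ of $\omega_2$. Here $t_{B'}-t_{A'}\ge s/8-R\ge R$, so the meet has the form $\mathsf c=A'\wedge B'=(t_{A'},W)$. We claim that related pairs are close for $\mathsf c$ and satisfy

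$$2^{t_{A'}}|W\Phi(\omega_3,\omega_2)|\lesssim2^{-R}.\tag{10}$$

Closeness follows by passing through $\omega_1$. In (3), the first and third terms each contribute at most $2\cdot2^{t_{A'}-t_{B'}}$ to (10). For the second term, write $2^{t_{A'}}\Phi(\omega_1,\omega_2)=av_0+v'$ with $|a|\le1$ and $|V_{A'}v'|\le2^{-R}$. It remains to observe that

$$|Wv_0|\le2|V_{B'}v|+2|V_{A'}(v_0-v)|\le2\cdot2^{-2R}+2\cdot2^R2^{-2R}.$$

This proves (10). We now estimate in two ways the quantity

$$\Sigma=\int_{\text{related pairs}}2^{w(\mathsf c)}\,d\mu^2.$$

For the lower bound, the triples of $A'\cap B'$ are pairwise close for $(t_{A'},V_\vee)$, and their $x$-coordinates vary by at most $2^{-t_{B'}}$. Part 2 of Lemma 1 and regularity give $\mu(A'\cap B')\lesssim2^{6ks-w(A'\vee B')}$. We also have

$$w(\mathsf c)+w(A'\vee B')=w(A')+w(B')+O(1),\qquad g(A')+g(B')\le s.$$

Consequently,

$$2^{w(\mathsf c)}\mu(B')\gtrsim2^{-7ks}\,\mu(A'\cap B')/\mu(A').$$

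Sum over the cells $B'$ containing a partner of $\omega_2$, integrate over $\omega_2$, and use (9). The result is

$$\Sigma\gtrsim2^{-7ks-N_{k-1}R}\sum_{A'}\mu(A')\gtrsim2^{-7ks-N_{k-1}R}/\ell.\tag{11}$$

For the upper bound, measure the distance between shapes by

$$\max\{|t-t'|,\ \log\|VV'^{-1}\|,\ \log\|V'V^{-1}\|\}.$$

Take a maximal $1$-separated set of shapes of level at most $3\ell$. A ball of radius $r\ge1$ contains $O(r2^{2k^2r})$ of them. To see this, normalize the matrix of its center to $I$, and round all matrix entries to precision $2^{-r}/(4k)$. In particular, the whole net has $2^{O(\ell)}$ members.

By (8) and Step 5, the net shape nearest to $\mathsf c$ lies within $7s$ of the shapes of both $A'$ and $B'$. For a net shape $\mathsf a$, let $E_{\mathsf a}$ be the union of all cells $A'$ and $B'$ whose shapes lie within $7s$ of $\mathsf a$. Then $\sum_{\mathsf a}\mu(E_{\mathsf a})\lesssim s2^{14k^2s}$. By (10), we may apply (6) to each $E_{\mathsf a}$ and sum, which gives

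$$\Sigma\lesssim s2^{14k^2s-N_kR}+2^{O(\ell)-T/2}.\tag{12}$$

But $(N_k-N_{k-1})R\ge25k^2s$, whereas $14k^2s+7ks\le21k^2s$. Since $s\ge\sigma\ell$ and $\ell=\sqrt T$, (11) and (12) are incompatible for large $T$. □

### 2.6 The minimax risk

**Theorem 4.** *Let $\Omega$ be a unit cell of rank $k$, and let $G$ be an invertible $k\times k$ matrix with singular values $2^{S_1}\ge\dots\ge2^{S_k}$. Suppose that $|G\Phi(\omega,\omega')|^2>2$ for all distinct $\omega,\omega'\in\Omega$. Then, with $\Lambda=\Lambda_k+k$,*

$$\log|\Omega|\le\Lambda\sum_{j\le k}2^{-j}S_j^++O(1).$$

*Proof.* For a cell of shape $(t,V)$, let $2^{T_1}\ge\dots\ge2^{T_k}$ be the singular values of $2^{-t}GV^{-1}$. Let $J$ count the positive $T_j$, and put

$$F=\Lambda\sum_j2^{-j}T_j^++bJ,$$

where the constant $b$ will be chosen last. Passing to a subcell does not increase any $T_j$.

Choose a cell $Q\subset\Omega$ for which $|Q|2^{-F(Q)}$ is at least half its supremum. It suffices to prove $|Q|\lesssim2^{F(Q)}$. Rescale $Q$ and rotate $\mathbb R^k$ so that $G$ may be taken to be $\operatorname{diag}(2^{T_j})$. Since $|\Phi|\le1$, distinct triples satisfy

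$$\sum_{j\le J}(2^{T_j}\Phi_j)^2>1.\tag{13}$$

If $J=0$, then $|Q|=1$ and we are done. Otherwise, cover $Q$ by $O(2^{(D+1)T_J})$ cells of shape $(0,V_{e_J,T_J})$. On each of them $F$ is smaller by at least $b$. The choice of $Q$ therefore gives $(D+1)T_J\ge b-O(1)$.

Let $\mu$ be the image of the uniform measure on $Q$ after all but the first $J$ rows are deleted. For a shape $(t,V)$ of rank $J$, write the ordered singular values of $\operatorname{diag}(2^{T_1},\dots,2^{T_J})V^{-1}$ as $2^{T_j-d_j}$. Then $d_j\ge0$ and $\sum_jd_j=u$. By the choice of $Q$ and part 4 of Lemma 1,

$$\log m(t,V)\le kt-\Lambda\sum_{j\le J}2^{-j}\min\{t+d_j,T_j\}+O(1),\tag{14}$$

with a constant independent of $b$. In particular, $\mu$ is regular to level $T_J$ with exponents $\Lambda(1-2^{-J})-k$ and $\Lambda2^{-J}$. Their sum is $\Lambda_k$, so Theorem 3 applies.

We next verify the hypothesis of Lemma 2. Let $V=V_{e,r}$ with $2^re\in\Xi$. Then $\|V\operatorname{diag}(2^{-T_j})\|\lesssim1$, so $d_j\le T_j+O(1)$ for all $j$. Since $V$ fixes a hyperplane, singular values interlace: $T_j-d_j\ge T_{j+1}$ for $j<J$. Thus

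$$s_j:=\sum_{i\ge j}d_i\le\min\{r,T_j\}+O(1).$$

Summation by parts gives $\sum_j2^{-j}(d_j+s_j)=r$. Adding (14) for the shapes $(r,I)$ and $(0,V_{e,r})$ therefore yields

$$m(r,I)\,m(0,V_{e,r})\lesssim2^{-\Lambda_kr}.$$

Lemma 2 now applies with $N=N_J$ and $H=O(1)$. Combining it with Theorem 3 and (13), for every sufficiently large $R\le T_J/2$ we get

$$2^{-(N_J-1/2)R}\lesssim2^{-N_JR}+2^{N_JT_1}/|Q|.$$

Fix $R$ large enough to absorb the first term on the right, for every $J\le k$. Then fix $b$ large enough to ensure $T_J\ge2R$. We conclude that $|Q|\lesssim2^{N_JT_1}\le2^{\Lambda T_1/2}\le2^{F(Q)}$. □

We can now prove the main result.

**Theorem 5.** *Let $k$ be the smaller of $\lceil\log D\rceil$ and the number of semi-axes below $1$. With $\gamma_*$ as in (1),*

$$\gamma_*^{-(D-k-2)}\lesssim M\lesssim\gamma_*^{-(D+2000k^4)}.$$

*Consequently, whenever $M\ge3$,*

$$\min\Big\{1,C,\frac{\gamma_*^{-(D-k-2)}}n\Big\}\lesssim\mathcal R_n\lesssim\min\Big\{1,C,\frac{\gamma_*^{-(D+2000k^4)}}n\Big\}.$$

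*Proof.* Put $L_j=(\log(1/\gamma_j))^+$ and $L_*=\sum_j2^{-j}L_j=\log(1/\gamma_*)$. Either $L_{k+1}=0$ or $2^k\ge D$. In both cases,

$$D2^{-k}L_{k+1}\le L_1\le2L_*.\tag{15}$$

Theorem 2 gives $\log M\ge(D-k)(L_*-2^{-k}L_{k+1})-O(1)$, and the lower bound follows.

For the upper bound, let $\rho=2^{-L_{k+1}}$. Cut an isolated set into $O(\rho^{-D})$ pieces of diameter at most $\rho/2$. Within a piece, the terms $j>k$ of (2) total at most $1/4$.

To each point $x$ of a piece assign the triple $(x/\rho,0,\Theta_x/2)$, where the rows of $\Theta_x$ are its first $k$ separating directions. These triples form a unit cell. For $G=4\rho\operatorname{diag}(2^{L_1},\dots,2^{L_k})$, distinct triples satisfy $|G\Phi|^2>3$. By Theorem 4 and (15),

$$\log M\le DL_{k+1}+\Lambda\sum_{j\le k}2^{-j}(L_j-L_{k+1})+O(1)\le(\Lambda+2)L_*+O(1).$$

Finally, $\Lambda+2\le D+2000k^4$. The risk bounds follow from Theorem 1. □

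**Corollary 1.** *Let $1\le k\le D$ and $\gamma<1$. If each anomaly is separated from the normal set by more than $\gamma$ in some $k$-dimensional orthogonal projection, then*

$$\gamma^{-(1-2^{-k})D+k}\lesssim M\lesssim\gamma^{-(1-2^{-k})D-2000k^4}.$$

*Here $M$ is also the largest number of points in the unit ball that can each carry a flat of codimension $k$ at distance more than $\gamma$ from all the others.*

*Proof.* Apply Theorems 2 and 5 with $k$ semi-axes equal to $\gamma$ and the rest infinite. □

The learner does not need to know the individual semi-axes.

**Corollary 2.** *Suppose that each anomaly is separated from the normal set for its own unknown semi-axes, with effective separation distance at least $\gamma\in(0,1)$. Then a classifier that knows only $\gamma$ misses no anomaly and has risk $\lesssim\gamma^{-D-O(\log^4D)}/n$.*

*Proof.* Reject a point if it is separated from the sample for some such semi-axes. These semi-axes are all at least $\gamma^2$. Replace each $\gamma_j$ by the largest power of two strictly below $\min\{\gamma_j,1\}$. This preserves separation and at most halves $\gamma_*$.

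Among $n+1$ points, those rejected on the basis of the others therefore form $O(\log^D(2/\gamma))$ sets, each isolated for one choice of rounded semi-axes. Apply Theorem 5 to each set, and use exchangeability as in Theorem 1. □

## 3 Discussion and future work

For every ellipsoid, Theorem 5 determines the exponent in the sample complexity up to a relative error of $O(\log^4D/D)$. Directional structure removes a fixed fraction of the dimension even when the relevant directions are unknown. That fraction halves with each further direction needed to expose an anomaly.

The result is asymptotic. The multiplicative constants depend on $D$, and we have not optimized the constant $2000$. The upper bound in Corollary 1 improves on the packing bound only when $D>2000k^4(2^k-1)$. In particular, it says nothing new about lines in $\mathbb R^D$, and the exact additive term in the exponent is not determined here.

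Our classifier searches over orientations, and we have not addressed the cost of that search or tested it on data. It would be valuable to know whether a computationally cheap ensemble of projections can attain the same risk without missing any anomaly.
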